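\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bo}{\bar\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Counterfactual Fairness for Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender is counterfactually fair if a user's expected reward would not change with the user's sensitive attribute. Bandit algorithms enforce this equality only up to a tolerance, and their regret bounds grow polynomially as the tolerance shrinks. We determine when the tolerance can be zero. Given a sufficiently randomized safe policy, our algorithm E-UCB makes the counterfactual effect exactly zero for every user in every round, in expectation over the data it has collected. Its regret against the best fair policy is $\tilde O(\sqrt{|\W|T/\rho})$ plus lower-order terms, where $\W$ is a d-separation set and $\rho$ measures how much the safe policy randomizes. This rate is optimal. With high probability, each deployed policy also meets any prescribed positive tolerance. Conversely, an exactly fair learner can play only arms that some safe policy plays. Together these results determine the best long-run reward under exact fairness in every instance. We also show that, under overlap, a tiny tolerance $\epsilon$ either has no effect on the $\tilde O(\sqrt T)$ rate or leads to minimax regret $\tilde\Theta(\min\{T,\sqrt{T\log(1/\epsilon)}\})$, and linear programming decides which.
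\end{abstract}

\section{Introduction}

Counterfactual fairness \cite{kusner} is an equality: an individual should fare the same in the actual world and in the world where only the sensitive attribute is changed. Huang, Zhang and Wu \cite{huang} brought this notion to online recommendation. They model arm selection as a soft intervention, share information between users and arms through a d-separation set $\W$, and call a policy fair if the counterfactual effect on the user's reward is zero. Their algorithm F-UCB enforces a relaxation with tolerance $\tau$. Its stated regret bound is $\tilde O(\sqrt{|\W|T}/(\tau-\Delta_{\pi_0}))$, where $\Delta_{\pi_0}$ is the discrepancy of a known safe policy. The bound says nothing once $\tau\le T^{-1/2}$.

Similar losses occur elsewhere. Regret bounds for constrained bandits scale with the inverse of a safety margin \cite{pacchiano}. In fair online classification, a slack of $T^{-\alpha}$ costs regret $T^{2\alpha}$ \cite{bechavod}. Recent algorithms for counterfactually fair logistic bandits allow a cumulative violation that grows polynomially in $T$ \cite{chen,huh}. This leaves a basic question open. Can an algorithm that is still learning the rewards be counterfactually fair with no tolerance at all?

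We show that it can, and we characterize when. In the causal model of the whole system, the rewards of earlier users are random inputs to the current decision. The expectation that defines a counterfactual reward therefore averages over them. We make the resulting counterfactual effect vanish in every round and for every admissible reward distribution. Some averaging is unavoidable: a learner that is exactly fair given its history can generically never leave the safe policies. The guarantee conditional on the history is not lost, however, since our algorithm provides it too, at any positive tolerance.

Our results are as follows.
\begin{itemize}
\item An exactly fair learner plays only \emph{usable} arms, meaning arms to which some safe policy gives positive probability (Theorem~\ref{thm:nec}).
\item This is the only obstruction. E-UCB is exactly fair and learns the best fair policy on the usable arms with leading regret term $\tilde O(\sqrt{|\W|T/\rho})$ (Theorems~\ref{thm:fair} and~\ref{thm:reg}). It handles any number of sensitive groups. The dependence on $|\W|$, $T$ and $\rho$ is optimal up to logarithms (Theorem~\ref{thm:low}).
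\item If the fair optimum can require other arms, exact fairness forces linear regret. Under overlap, a tolerance $\epsilon$ then costs a factor $\sqrt{\log(1/\epsilon)}$, and this factor is necessary (Theorem~\ref{thm:rates}).
\end{itemize}
The algorithm rests on two devices. A stopped random walk turns noisy rewards into mixing weights whose \emph{expectations} are in exactly the right ratio. A rejection step then prevents these weights from biasing the data that are stored for later rounds.

\section{Background}

We use Markovian structural causal models \cite{pearl}, in which each variable is a function of its parents and of an independent noise term. The hard intervention $do(s)$ replaces the equation of $S$ by the constant $s$. A soft intervention replaces the equation of a variable by a new, possibly random, function of its non-descendants \cite{correa}.

The causal graph is that of \cite{huang}. User features $\mathbf X$ influence the arm, both influence intermediate features, and all of these may influence the reward $R$. We write a user's features as $x=(s,u)$. Here $s\in[k]$, with $k\ge2$, is the sensitive group, and the \emph{profile} $u$ consists of non-descendants of $S$. The set of profiles and the set of arms $\cA$ are finite.

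Let $\W$ be an observed set that d-separates $R$ from the remaining user and arm features. We call its $d=|\W|$ values \emph{cells}. Given $\W=w$, the reward has an unknown law $\nu_w$ on $[0,1]$ with mean $\mu_w$. As in \cite{huang,lu}, the law $q_{u,s,a}$ of $\W$ given the user and the arm is known. The expected reward is therefore
\[ m_\mu(u,s,a)=\ip{q_{u,s,a}}{\mu}, \]
and we extend $m_\mu$ linearly to distributions over arms.

\section{Achieving Exact Counterfactual Fairness in Bandits}

In this section we define exact fairness for a learner, find what it rules out, and present an algorithm that attains everything else. The horizon $T\ge2$ is known. Users are i.i.d.\ from an unknown law with $P(s\mid u)\ge p$, for a known $p\in(0,1/k]$.

\subsection{Modeling the Learner via Soft Intervention}

A \emph{policy} at profile $u$ is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of distributions over arms, one for each group. Its discrepancy is
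\[ \Delta_\mu(u,\pi)=\max_{s,s'}\,\bigl|m_\mu(u,s,\pi_s)-m_\mu(u,s',\pi_{s'})\bigr|. \]
In round $t$ the learner forms a policy $\pi_t$ from its history, its coins and $u_t$. It draws an arm from $\pi_{t,s_t}$ and observes the cell $w_t$ and the reward $R_t$. Every bandit algorithm has this form, with $\pi_{t,s}$ describing its response to the user $(s,u_t)$.

The learner is thus a soft intervention on the arm, with the history among its inputs. The history and the coins are independent of $x_t$ and are unaffected by intervening on $S_t$. Hence the counterfactual reward of user $t$ is
\[ \E[R_t(s)\mid x_t]=m_\mu(u_t,s,\bar\pi_{t,s}),\qquad\text{where }\bar\pi_t=\E[\pi_t\mid u_t]. \]

Prior knowledge is a linear subspace $\cL\subseteq\mathbb R^d$ that contains the constant vectors. An environment is \emph{admissible} if $\mu\in\cL$. A policy is \emph{safe} at $u$ if $\Delta_\mu(u,\pi)=0$ for all $\mu\in\cL$. Without prior knowledge we have $\cL=\mathbb R^d$, and a policy is safe when it gives all groups the same law of $\W$. Knowing that a given policy is fair, which is the safe-policy assumption of \cite{huang} at $\tau=0$, imposes linear equations on $\mu$ and is also covered. We assume that a safe policy exists at each profile, since otherwise exact fairness fails in round one. An \emph{instance} consists of the laws $q_{u,s,a}$, the subspace $\cL$ and the number $p$.

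\begin{definition}
A learner is \emph{$\epsilon$-fair} if $\Delta_\mu(u_t,\bar\pi_t)\le\epsilon$ almost surely, for all $t\le T$ and all admissible environments. It is \emph{exactly fair} if it is $0$-fair. A round is \emph{conditionally $\tau$-fair} if $\Delta_\mu(u_t,\pi_t)\le\tau$.
\end{definition}

The largest reward of a policy with zero discrepancy is
\[ V_\mu(u)=\min_s\max_{a\in\cA}m_\mu(u,s,a). \]
Indeed, a common reward cannot exceed this value, and each group can reach it by mixing its best arm with a safe policy. The regret is $\cR_T=\E\sum_t(V_\mu(u_t)-R_t)$. For nonempty sets $\cB_{u,s}\subseteq\cA$, we define $V^\cB_\mu$ and $\cR^\cB_T$ by restricting the maximum to $a\in\cB_{u,s}$. A policy with discrepancy at most $\epsilon$ earns at most $V_\mu(u)+\epsilon$. For $\epsilon\le1/T$, comparing with such policies would thus change the regret by at most one.

\medskip\noindent\textbf{Remark.} Under $do(s)$ the policy reads the new value $s$, as the edge from the user features to the arm prescribes. The estimator in \cite{huang} and the constraint in \cite{huh} instead hold the arm fixed across the two worlds. That measures a direct effect, and our results do not concern it. For binary rewards such as clicks, exact fairness equalizes the whole counterfactual distribution, as in \cite{kusner}.

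\subsection{Usable Arms}

An arm is \emph{usable} at $(u,s)$ if some safe policy at $u$ gives it positive probability in group $s$. The safe policies at $u$ form a polytope. By averaging, there is one safe policy that plays all usable arms, and it can be found by linear programming. We write $V^\circ_\mu$ for $V^\cB_\mu$ when $\cB$ consists of the usable arms.

\begin{theorem}[Limits of exact fairness]\label{thm:nec}
Fix an instance and a law of the users, and let the rewards be Bernoulli.
\begin{enumerate}
\item[(a)] For any learner and Lebesgue-almost every $\mu\in\cL\cap[0,1]^d$, almost surely every conditionally $0$-fair round uses a safe policy.
\item[(b)] In every admissible environment, an exactly fair learner almost surely plays only usable arms, and $\E[R_t\mid u_t]\le V^\circ_\mu(u_t)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
An unsafe policy is fair only on a proper subspace of $\cL$, which gives (a). For (b), we perturb the environment in which all cells have mean $1/2$. Fairness under all small perturbations forces $\bar\pi_t$ to be safe in that environment. Unusable arms then have probability zero there, and by absolute continuity everywhere. Appendix~\ref{app:nec} has the full proof.
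\end{proof}

\subsection{E-UCB Algorithm}

The algorithm takes a safe policy, whose law of $\W$ at $(u,s)$ is denoted $q^0_{u,s}$, together with candidate sets $\cB_{u,s}$ and a number $\rho\in(0,1]$. Let $K_{u,s}$ be the convex hull of $\{q_{u,s,a}:a\in\cA\}$. It is the set of laws of $\W$ that the learner can produce. We consider two conditions, each required for all $u$, $s$ and $a\in\cB_{u,s}$:
\begin{align*}
\text{(M)}\quad&q^0_{u,s}=\rho\, q_{u,s,a}+(1-\rho)q'\ \text{ for some }q'\in K_{u,s};\\
\text{(O)}\quad&q^0_{u,s}\ge\rho\, q_{u,s,a}\ \text{ in every cell}.
\end{align*}
The mixing condition (M) implies the overlap condition (O). It holds, for example, if the safe policy plays each candidate with probability at least $\rho$. Let $\kappa$ be the smallest positive entry of the laws $q^0_{u,s}$, and let $\mathcal W_u=\bigcup_s\operatorname{supp}q^0_{u,s}$.

To see the idea, take two groups. Suppose that the optimistic arm of group $s$ gains an unknown amount $g_s$ over the safe policy and receives weight $\theta_s$. Exact fairness means $g_1\E\theta_1=g_2\E\theta_2$. This holds if $\theta_1$ is unbiased for $cg_2$ and $\theta_2$ is unbiased for $cg_1$, for any common $c$. Unbiased estimates need not be valid weights, and clipping them destroys the identity. We instead accumulate both estimates in small steps and \emph{stop} both just before either can become invalid. By Wald's identity \cite{wald}, stopping changes only the common factor $c$. The sums start at zero and must be allowed to go slightly negative, and (M) provides this room.

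Given $\tau\in(0,1]$ and $\delta\in(0,1/T]$, set
\begin{gather*}
\lambda=\rho/2,\qquad H=\lceil\log_2(T/\lambda)\rceil,\qquad J=1+2H(k-1),\qquad \iota=\log(9kdHT/\delta),\\
\Gamma=25\,\iota\, dJ(2+\log T)/p,\qquad \eta=\sqrt{\Gamma/T}.
\end{gather*}
The algorithm keeps some observations and discards the others. In each cell, the kept rewards are dealt out in blocks of $J$. The first reward of a block goes to the \emph{estimation pool}, and $2H$ go to each of $k-1$ \emph{balancing pools}. Only completed blocks are used, and $n_w$ is their number in cell $w$. Let $\hat\mu_w$ be the mean of the estimation pool in cell $w$, or $0$ if $n_w=0$. The confidence width of a law $q$ is
\[ \omega(q)=5\sqrt{\iota\, v(q)},\qquad\text{where } v(q)=\sum_w\frac{q(w)}{1\vee n_w}. \]

\begin{algorithm}[ht]\small
\caption{\textsc{Balance}$(q,q',q^0,b)$, run on one balancing pool at profile $u$}\label{alg:bal}
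\begin{algorithmic}[1]
\STATE Set $N=\sum_{w\in\mathcal W_u}n_w$ and $A=B=0$. Mark all rewards of the pool as unread.
\FOR{$i=1,\dots,HN$}
\STATE Set $\lambda_i=\lambda\,2^{\lfloor(i-1)/N\rfloor}$.
\STATE Stop if some cell of $\mathcal W_u$ has no unread reward, or if $A$ or $B$ is outside $[-\lambda+b\lambda_i,\ 1-b\lambda_i]$.
\STATE Draw $w\in\mathcal W_u$ with probability $n_w/N$ and read the next unread reward $y$ of cell $w$.
\STATE Add $\lambda_i(q(w)-q^0(w))y/n_w$ to $A$, and add $\lambda_i(q'(w)-q^0(w))y/n_w$ to $B$.
\ENDFOR
\STATE Return $(A,B)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]\small
\caption{E-UCB: Exactly Fair Causal Bandit}\label{alg:eucb}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $(s_t,u)$, and write $q^0_s=q^0_{u,s}$.
\STATE For each $s$, let $q_s$ maximize $\ip{q}{\hat\mu}+\omega(q)$ over $q\in\{q_{u,s,a}:a\in\cB_{u,s}\}$.
\STATE Let $r$ minimize $\ip{q_s}{\hat\mu}$ over $s$. Break all ties by a fixed rule.
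\STATE Set $\omega_0=\max_s\omega(q^0_s)$, $\omega_1=\max_s\omega(q_s)$, $\bo=\omega_0+\omega_1$ and $b=\omega_0^2+\omega_1^2$.
\STATE Call the round \emph{active} if (T1) $\omega_0^2\le\min\{\kappa,\eta\}$, (T2) $\bo\le\tau/8$, and (T3) $\ip{q_r-q^0_r}{\hat\mu}\ge5\bo$.
\IF{the round is not active}
\STATE Play the safe policy and keep the observation.
\ELSE
\STATE For each $s\ne r$, compute $(A^s,B^s)=\textsc{Balance}(q_r,q_s,q^0_r,b)$. The $j$-th call uses the $j$-th balancing pool and fresh coins.
\STATE Set $\theta_r=\prod_{s\ne r}B^s$, and $\theta_s=A^s\prod_{s'\ne r,s}B^{s'}$ for $s\ne r$.
\STATE For each $s$, set $\tilde q_s=(1-\theta_s)q^0_s+\theta_sq_s$. If $\tilde q_s\notin K_{u,s}$, \emph{reset} it to $q^0_s$.
\STATE Let $\pi_{t,s}$ be an arm distribution that produces $\tilde q_s$. Play an arm from $\pi_{t,s_t}$.
\STATE Keep $(w_t,R_t)$ with probability $\lambda q_{s_t}(w_t)/\tilde q_{s_t}(w_t)$.
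\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 of Algorithm~\ref{alg:eucb} is the optimistic step of D-UCB \cite{huang}, carried out for each group. The last line is a rejection step. Without it, the rewards in the balancing pools would influence which cells are sampled later. The pool sizes would then carry information about the pool contents, and Wald's identity would not apply.

\begin{theorem}[Fairness of E-UCB]\label{thm:fair}
Under (M), E-UCB is exactly fair. Under (O), it is $\delta$-fair. Under either condition, with probability at least $1-\delta$ all rounds are conditionally $\tau$-fair.
\end{theorem}

\begin{proof}[Proof Sketch]
The rejection step makes the law of a kept observation independent of the weights $\theta_s$. Given the counts and the estimation pool, the balancing pools are therefore independent samples. Optional stopping gives $\E A^s=c_sg_r$ and $\E B^s=c_sg_s$ for some $c_s$, so $g_s\E\theta_s$ is the same for all groups. Under (M) no reset occurs. This argument uses no confidence event. See Appendix~\ref{app:fair}.
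\end{proof}

\begin{theorem}[Regret bound of E-UCB]\label{thm:reg}
Under (O), and hence under (M), in every admissible environment,
\[ \cR_T^\cB\le20k\sqrt{\frac{\Gamma T}{\rho}}+\frac{\Gamma}{\kappa}+\frac{257\,\Gamma}{\rho\tau^2}. \]
For fixed $k,p$ and $\delta=1/T$, the leading term is $\tilde O(\sqrt{|\W|T/\rho})$, and the other two are polylogarithmic in $T$.
\end{theorem}

\begin{proof}[Proof Sketch]
With high probability each walk stops near its upper boundary, so group $r$ receives its optimistic arm almost always. The safe law $q^0_r$ may be estimated only coarsely, but its error cancels in $A-B$. The loss in an active round is therefore of order $k(\omega_1+\eta)$. A counting argument bounds the sum of the squared widths. See Appendix~\ref{app:reg}.
\end{proof}

A safe policy that plays all usable arms satisfies (M), for some $\rho>0$, when $\cB$ consists of the usable arms. Theorems~\ref{thm:nec}--\ref{thm:reg}, with $\tau=1$ and $\delta=1/T$, thus give the following.

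\begin{corollary}[Value of exact fairness]\label{cor}
In every instance, one exactly fair learner earns at least $T\,\E V^\circ_\mu(u)-O(\sqrt T\log^{3/2}T)$ in all admissible environments. No exactly fair learner earns more than $T\,\E V^\circ_\mu(u)$ in any admissible Bernoulli environment.
\end{corollary}

\noindent\textbf{Remark.} If some user features $\mathbf B$ descend from $S$, the counterfactual reward is generally unidentifiable \cite{wu,huang}. One may then use $(S,\mathbf B)$ as the group label, provided that our assumptions hold for these labels. In any compatible model, the counterfactual reward is a mixture of the rewards of the labels $(s,\mathbf b)$. E-UCB makes all of these equal, so the counterfactual effect is zero whatever the mixing weights are.

\subsection{Lower Bounds and the Price of Tolerance}

Without a fairness constraint, regret $\tilde O(\sqrt{|\W|T})$ is attainable \cite{huang,lu}. The additional factor $\rho^{-1/2}$ in Theorem~\ref{thm:reg} is necessary.

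\begin{theorem}[Lower bound]\label{thm:low}
Let $d$ be a multiple of $4$ and let $0<\rho\le1/4$. There is an instance with $d$ cells, two arms, $k=2$ and $p=1/2$ that satisfies (M) for all arms, and in which every exactly fair learner has worst-case regret at least $\frac1{320}\min\{T,\sqrt{dT/\rho}\}$.
\end{theorem}

\begin{proof}[Proof Sketch]
If an arm helps one group and harms the other, exact fairness limits its probability to $2\rho$. At this sampling rate the learner is slow to recognize environments in which the arm helps both. See Appendix~\ref{app:low}.
\end{proof}

We now fix an instance and vary the tolerance. Let $\cR^*_T(\epsilon)$ be the minimax regret of $\epsilon$-fair learners over admissible environments. Call the instance \emph{regular} if $V^\circ_\mu(u)=V_\mu(u)$ for all $u$ and all $\mu\in\cL$. A cell is \emph{reachable} at $(u,s)$ if some arm produces it with positive probability. The instance has \emph{overlap} if some safe policy produces every reachable cell with positive probability, at every $(u,s)$.

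\begin{theorem}[Three rates]\label{thm:rates}
Fix an instance, let $T$ be sufficiently large, and let $0\le\epsilon\le1/T$. Put $f=\min\{T,\sqrt{T\log(1/\epsilon)}\}$, with $f=T$ when $\epsilon=0$. The following hold with constants that depend only on the instance.
\begin{enumerate}
\item[(a)] If the instance is regular, then $\cR^*_T(\epsilon)=O(\sqrt T\log^{3/2}T)$.
\item[(b)] If it is not regular, then $\cR^*_T(\epsilon)=\Omega(f)$.
\item[(c)] If it has overlap, then $\cR^*_T(\epsilon)=O(f\log T)$.
\item[(d)] Suppose that $\cL=\mathbb R^d$ and that, at each profile, all groups have the same reachable cells. If the instance has no overlap, then $\cR^*_T(\epsilon)=\Omega(T)$ for $\epsilon\le T^{-4}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The upper bounds follow from Theorems~\ref{thm:fair} and~\ref{thm:reg}. When all cells have mean $1/2$, an $\epsilon$-fair learner plays unusable arms with probability $O(\epsilon^{1/4})$. This probability stays small when the means move by order $\sqrt{\log(1/\epsilon)/T}$, which gives (b). In (d), a valuable cell is not seen for a linear number of rounds. See Appendix~\ref{app:low}.
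\end{proof}

\noindent\textbf{Remark.} At $\epsilon=0$, parts (a) and (b) classify all instances. Under the first sentence of (d), the three rates are exhaustive for $\epsilon\le T^{-4}$. Regularity fails exactly when, for some $u$, $s$ and arms $a_1,\dots,a_k$, there is $\xi\in\cL$ with $m_\xi(u,s',a_{s'})\ge1+m_\xi(u,s,a)$ for all $s'$ and all arms $a$ usable at $(u,s)$. For fixed $k$, this is a polynomial number of linear feasibility problems.

\section{Examples}

The first three examples have one profile, two groups, two arms and $\cL=\mathbb R^d$.

\medskip\noindent\textbf{Exact Fairness at the Usual Rate.} Let $\W=(z_1,z_2)$ consist of two bits. For a user of group $s$, arm $a\in\{0,1\}$ sets $z_s=a$, and the other bit is a fair coin. The only safe policy picks the arms uniformly. At $\mu_{z_1z_2}=(z_1+z_2)/2$ it earns $1/2$, while the best fair policy earns $3/4$. By Theorem~\ref{thm:nec}(a), conditional $0$-fairness forces linear regret for almost every nearby $\mu$. E-UCB is exactly fair here and has regret $\tilde O(\sqrt T)$ for every $\mu$.

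\medskip\noindent\textbf{Logarithmic Price.} Change arm $0$ so that it leaves both bits to chance. Only arm $0$ is now usable, and the same $\mu$ shows that the instance is not regular. It has overlap, so its minimax regret is $\tilde\Theta(\min\{T,\sqrt{T\log(1/\epsilon)}\})$. The safe law of $\W$ is unchanged. What has been lost is the ability to give arm $1$ a negative weight relative to that law.

\medskip\noindent\textbf{Linear Regret.} With three cells, let arm $0$ have law $(1,0,0)$ in both groups. Let arm $1$ have law $(0,\frac13,\frac23)$ in one group and $(0,\frac23,\frac13)$ in the other. Only arm $0$ is usable, and Theorem~\ref{thm:rates}(d) applies.

\medskip\noindent\textbf{Unknown Mechanisms.} Let $\W$ consist of all user and arm features. The laws $q_{u,s,a}$ are then point masses, so no mechanism has to be known, and $S$ may affect $R$ directly. If a policy that plays every arm is known to be fair, then E-UCB learns the best fair policy while remaining exactly fair.

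\section{Related Work}

\noindent\textbf{Causal Bandits.} The model originates in \cite{llr}. Optimism over the parents of the reward is due to \cite{lu}. The contextual d-separation model, the soft-intervention view and the user-side fairness goal that we study come from \cite{huang}. Adaptation to a separator that may be invalid is studied in \cite{bilodeau,liu}, without fairness constraints.

\medskip\noindent\textbf{Fair and Constrained Bandits.} Fairness in every round was introduced in \cite{joseph}, for arms. Pacchiano et al.\ \cite{pacchiano} enforce unknown linear constraints using a strictly feasible action. Bechavod et al.\ \cite{bechavod} prove a tight polynomial trade-off between regret and a fairness slack that holds conditionally on the history. Chen et al.\ \cite{chen} and Huh et al.\ \cite{huh} bound the regret and the cumulative violation in counterfactually fair logistic bandits, and the latter obtain matching rates of order $T^{2/3}$. These lower bounds concern different guarantees and do not conflict with ours. Xue et al.\ \cite{xue} enforce a Lipschitz condition on action probabilities without slack. Their constraint is known to the learner, whereas ours depends on the unknown rewards.

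\medskip\noindent\textbf{Exact Guarantees from Samples.} Chzhen and Schreuder \cite{chzhen} obtain exact demographic parity in batch regression, averaged over the sample. Bernoulli factories \cite{keane} produce exact output probabilities from samples, and Dughmi et al.\ \cite{dughmi} use them to make approximate incentive compatibility exact. Those procedures may request an unbounded number of samples. Our learner has a bounded number, and must collect them by playing fairly. The obstruction in Theorem~\ref{thm:nec}(b) is akin to the nonexistence of nonnegative unbiased estimators \cite{jacob}. Optional stopping is classical, and rejection sampling is a standard tool for replaying bandit data \cite{li}. To our knowledge, neither an exactly fair no-regret learner for this problem nor a characterization of when one exists was known.

\section{Conclusions}

Counterfactual fairness can hold with equality throughout learning, and the usable arms determine how much reward is compatible with it. E-UCB attains this reward at the optimal rate in $|\W|$, $T$ and $\rho$. Exactness relies on exact knowledge of the laws $q_{u,s,a}$ and of a safe policy. We have not optimized the dependence on $k$, $p$ and $\kappa$. For $\epsilon>0$, the rate remains open for non-regular instances without overlap that are not covered by Theorem~\ref{thm:rates}(d).

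\appendix

\section{Nomenclature and Assumptions}

\begin{assumption}
Users are i.i.d., independent of the past, with $P(s\mid u)\ge p$. Given the past, the user and the arm, the cell has law $q_{u,s,a}$. Given also the cell $w$, the reward has law $\nu_w$ on $[0,1]$.
\end{assumption}
\begin{assumption}
The mean vector lies in $\cL$, and every profile has a safe policy.
\end{assumption}

\begin{center}\small
\begin{tabular}{ll}\toprule
$q^0_s,\ q_s$&Safe law and optimistic law of group $s$ in the current round\\
$m_0$&The reward $\ip{q^0_s}{\mu}$ of the safe policy, which is the same for all $s$\\
$g_s$&The gain $\ip{q_s}{\mu}-m_0$\\
$r$&The group whose optimistic law has the smallest estimated reward\\
$P_\mu$&Law of the interaction, including the learner's coins, with Bernoulli rewards\\
$\mu_*,\ P_*$&The vector $(\frac12,\dots,\frac12)$ and the law $P_{\mu_*}$\\\bottomrule
\end{tabular}
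\end{center}

Besides Hoeffding's inequality and optional stopping, we use the following standard facts.
\begin{enumerate}
\item[(F1)] A binomial variable with mean $n$ is at least $2n$ with probability at most $e^{-n/3}$.
\item[(F2)] \cite{freedman} Consider finitely many independent centered variables, bounded by $c$ in absolute value, with total variance at most $v$. With probability at least $1-2e^{-\iota}$, all their partial sums are at most $\sqrt{2v\iota}+\frac23c\iota$ in absolute value.
\item[(F3)] \cite[Chapters 14--15]{ls} The chain rule gives $\mathrm{KL}(P_\mu\|P_{\mu'})=\E_\mu\sum_t\mathrm{kl}(\mu_{w_t},\mu'_{w_t})$. Moreover $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
\item[(F4)] \cite{hoffman} Let $Q$ be a polytope and $F$ a linear map with a zero in $Q$. There is a constant $C$ such that every $\pi\in Q$ is within $\ell_1$-distance $C\|F\pi\|_\infty$ of $Q\cap\ker F$.
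\end{enumerate}

\section{Limits of Exact Fairness}\label{app:nec}

\begin{lemma}\label{lem:rigid}
There is a constant $C$, depending only on the instance, with the following property. For every $\epsilon$-fair learner with $0\le\epsilon\le1/T$, every round $t$, every group $s$ and every profile $u$ of positive probability,
\[ \E_*\bigl[\pi_{t,s}(\text{arms not usable at }(u,s))\mid u_t=u\bigr]\le C\epsilon^{1/4}. \]
\end{lemma}

\begin{proof}
Fix a basis of $\cL$ whose members satisfy $\|\xi\|_\infty\le1/4$. For a basis vector $\xi$ and groups $s,s'$, let
\[ F(\pi)=m_\xi(u,s,\pi_s)-m_\xi(u,s',\pi_{s'})\in[-\tfrac12,\tfrac12]. \]
A policy is safe exactly when all these finitely many linear functions vanish on it.

For $h\in(0,1]$, the vector $\mu=\mu_*+h\xi$ is admissible. Under it, the difference between the rewards of groups $s$ and $s'$ is $hF(\pi)$. Hence $|\E_\mu[F(\pi_t)\mid u_t=u]|\le\epsilon/h$. By (F3), $\mathrm{KL}(P_\mu\|P_*)\le Th^2/4$, so the two laws are within $h\sqrt T$ in total variation. The history and the coins are independent of $u_t$, and therefore
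\[ \bigl|F\bigl(\E_*[\pi_t\mid u_t=u]\bigr)\bigr|\le\epsilon/h+h\sqrt T. \]
If $\epsilon>0$, take $h=\epsilon^{3/4}$ and use $\sqrt T\le\epsilon^{-1/2}$. If $\epsilon=0$, let $h\to0$. In both cases the left side is at most $2\epsilon^{1/4}$. By (F4), the policy $\E_*[\pi_t\mid u_t=u]$ is within $C\epsilon^{1/4}$ of a safe policy, and safe policies put no mass on unusable arms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Each reward contributes a factor of at most $2$ to the likelihood ratio, so $P_\mu\le2^TP_*$ for all $\mu\in[0,1]^d$.

(a) If $\pi$ is not safe at $u$, then $\{\mu\in\cL:\Delta_\mu(u,\pi)=0\}$ is a proper subspace of $\cL$ and has measure zero. By Fubini's theorem, for almost every $\mu$, the event that some $\pi_t$ is unsafe and satisfies $\Delta_\mu(u_t,\pi_t)=0$ is $P_*$-null. It is then $P_\mu$-null.

(b) By Lemma~\ref{lem:rigid} with $\epsilon=0$, every $\pi_{t,s}$ is supported on usable arms $P_*$-almost surely, and hence $P_\mu$-almost surely. All groups have the same reward under $\bar\pi_t$. This reward is at most that of the best usable arm of each group, and so at most $V^\circ_\mu(u_t)$.
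\end{proof}

\section{Fairness of E-UCB}\label{app:fair}

We assume (O) throughout this appendix and the next.

\begin{lemma}[Validity]\label{lem:valid}
In an active round, $n_w\ge25\iota$ for all $w\in\mathcal W_u$, and all of $A^s,B^s,\theta_s$ lie in $[-\lambda,1]$. The probability in the last line of Algorithm~\ref{alg:eucb} is at most one. A reset can occur only if $\theta_s<0$, and under (M) none occurs.
\end{lemma}

\begin{proof}
For $w\in\mathcal W_u$, test (T1) gives $25\iota\kappa/(1\vee n_w)\le\omega_0^2\le\kappa$. This proves the first claim. For each law $q$ passed to \textsc{Balance}, we have $0\le q(w)y/n_w\le v(q)\le b$. Step $i$ therefore changes $A$ and $B$ by at most $b\lambda_i$, and the stopping rule keeps both in $[-\lambda,1]$. This interval is closed under multiplication, so it contains each $\theta_s$.

For $\theta\in[-\rho/2,1]$ we have $\rho+\theta(1-\rho)\ge\rho/2$. By (O),
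\[ (1-\theta)q^0_s+\theta q_s\ge\bigl(\rho+\theta(1-\rho)\bigr)q_s\ge\lambda q_s. \]
A reset corresponds to $\theta=0$, so $\tilde q_s\ge\lambda q_s$ in all cases. If $\theta\ge0$, the left side is a mixture of members of $K_{u,s}$. Under (M) it equals $(\rho+\theta(1-\rho))q_s+(1-\theta)(1-\rho)q'$, which lies in $K_{u,s}$ for all $\theta\in[-\lambda,1]$.
\end{proof}

Let $\cD_t$ be the $\sigma$-field generated by $x_1,\dots,x_t$ and by the following data from rounds before $t$: which observations were kept, the cells of those observations, and the rewards dealt to the estimation pool. The counts, the estimates, the laws $q_s$, the group $r$ and the three tests in round $t$ are $\cD_t$-measurable. So is the vector
\[ \beta_t=\begin{cases}\lambda q_{s_t}&\text{if round $t$ is active,}\\ q^0_{s_t}&\text{otherwise.}\end{cases} \]

\begin{lemma}[Decoupling]\label{lem:dec}
Given the entire past, $x_t$ and $\pi_t$, round $t$ keeps an observation with cell $w$ and reward in a set $Y$ with probability $\beta_t(w)\nu_w(Y)$. Given $\cD_t$, the rewards in the balancing pools are independent, and those of cell $w$ have law $\nu_w$.
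\end{lemma}

\begin{proof}
The first claim is clear in an inactive round. In an active round, the probability $\tilde q_{s_t}(w)$ of the cell cancels the denominator of the probability of keeping it.

Consequently, the joint law of $x_1,\dots,x_t$ and the kept observations before round $t$ is a product. It has one factor $P(x_i)$ for each user. For each $i<t$, it has the factor $1-\sum_w\beta_i(w)$ if nothing was kept in round $i$, and the factor $\beta_i(w_i)\nu_{w_i}(dR_i)$ otherwise. The pool to which a reward is dealt is determined by the kept cells. Each $\beta_i$ is $\cD_i$-measurable, so a reward in a balancing pool appears only in its own factor $\nu_{w_i}(dR_i)$. This proves the second claim.
\end{proof}

Fix an active round, condition on $\cD_t$, and consider the call of \textsc{Balance} for a group $s\ne r$. For the analysis, extend each cell of its pool by further independent rewards, so that all $HN$ steps are defined. The actual call stops before it reads any of the added rewards. By Lemma~\ref{lem:dec}, the cell--reward pairs $(w'_i,y_i)$ read in the steps are i.i.d. For $q\in\{q_r,q_s,q^0_r\}$ define
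\[ \phi_i(q)=\frac{q(w'_i)y_i}{n_{w'_i}},\qquad C_j(q)=\sum_{i\le j}\lambda_i\phi_i(q),\qquad \ell_j=\frac1N\sum_{i\le j}\lambda_i. \]
By (O), these three laws are supported in $\mathcal W_u$. Hence
\begin{equation}\label{eq:mom}
\E\phi_i(q)=\ip q\mu/N,\qquad0\le\phi_i(q)\le v(q),\qquad N\,\E\phi_i(q)^2\le\sum_{w\in\mathcal W_u}\frac{q(w)^2}{n_w}\le v(q).
\end{equation}
After $j$ steps the walk is at $A_j=C_j(q_r)-C_j(q^0_r)$ and $B_j=C_j(q_s)-C_j(q^0_r)$. Let $\sigma\le HN$ be the number of steps actually taken.

\begin{lemma}[Balance identity]\label{lem:bal}
In every active round, $g_s\E[\theta_s\mid\cD_t]=g_r\E[\theta_r\mid\cD_t]$ for all $s$.
\end{lemma}

\begin{proof}
All expectations are conditional on $\cD_t$. The pool sizes are then fixed, so $\sigma$ is a bounded stopping time for the sequence $(w'_i,y_i)$. By \eqref{eq:mom}, the processes $A_j-\ell_jg_r$ and $B_j-\ell_jg_s$ are martingales that start at zero. With $c_s=\E\ell_\sigma$, optional stopping gives $\E A^s=c_sg_r$ and $\E B^s=c_sg_s$. Different calls use different pools and coins, and are independent by Lemma~\ref{lem:dec}. Therefore
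\[ g_s\E\theta_s=g_sc_sg_r\prod_{s'\ne r,s}c_{s'}g_{s'}=g_r\prod_{s'\ne r}c_{s'}g_{s'}=g_r\E\theta_r.\qedhere \]
\end{proof}

Let $E_t$ be the event that $|\hat\mu_w-\mu_w|\le\sqrt{\iota/(1\vee n_w)}$ for all $w$ at the start of round $t$. By the first part of Lemma~\ref{lem:dec}, the successive rewards in the estimation pool of cell $w$ can be drawn from an i.i.d.\ sequence with law $\nu_w$. Hoeffding's inequality and a union bound over cells and counts give $P(\bigcup_tE_t^c)\le2dTe^{-2\iota}$. On $E_t$, Jensen's inequality gives
\begin{equation}\label{eq:conf}
|\ip q{\hat\mu-\mu}|\le\omega(q)/5\qquad\text{for every law }q.
\end{equation}

\begin{lemma}[Accuracy]\label{lem:acc}
Suppose that round $t$ is active and $E_t$ holds. Then all $g_s$ are positive. Given $\cD_t$, with probability at least $1-7kdHe^{-\iota}$, all $s\ne r$ satisfy
\[ A^s\ge0,\qquad B^s\ge0,\qquad g_r(1-B^s)\le2\eta+8\omega_1,\qquad|g_sA^s-g_rB^s|\le4\bo. \]
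\end{lemma}

\begin{proof}
The three tests, the choice of $r$ and \eqref{eq:conf} give, for all groups $s$,
\begin{equation}\label{eq:pre}
4\bo\le g_s\le1,\qquad g_r-g_s\le\omega_1,\qquad\bo\le\tfrac18,\qquad b\le\min\{\bo,\ \eta+\omega_1\}.
\end{equation}

\emph{The good event.} Fix $s\ne r$. Split the $HN$ steps into $H$ phases of length $N$, on each of which $\lambda_i$ is constant. For each of the three laws $q$ we have $\iota v(q)\le1$. By (F2) and \eqref{eq:mom}, within a given phase all partial sums of $\phi_i(q)-\E\phi_i(q)$ have absolute value at most
\[ (\sqrt2+\tfrac23)\sqrt{\iota v(q)}\le\omega(q)/2, \]
except with probability $2e^{-\iota}$. By (F1) and Lemma~\ref{lem:valid}, a cell $w\in\mathcal W_u$ is drawn at least $2Hn_w$ times with probability at most $e^{-Hn_w/3}\le e^{-\iota}$. Over all calls, these exceptions have total probability at most $k(6H+d)e^{-\iota}\le7kdHe^{-\iota}$. Assume that none occurs. Then no call runs out of rewards.

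\emph{The path of the walk.} Put $\ell^+_j=\ell_j+\lambda$ and $h=\lfloor j/N\rfloor$. Since $\ell_j\ge\lambda(2^h-1)$, we have $\lambda_{j+1}=\lambda2^h\le\ell^+_j$. Summing over the phases gives
\[ |C_j(q)-\ell_j\ip q\mu|\le\frac{\omega(q)}2\sum_{h'=0}^h\lambda2^{h'}\le\omega(q)\ell_j^+. \]
The term $C_j(q^0_r)$ cancels in $A_j-B_j$. With \eqref{eq:pre}, we obtain for all $j\le HN$
\begin{equation}\label{eq:path}
|A_j-\ell_jg_r|\le\bo\ell^+_j,\qquad|B_j-\ell_jg_s|\le\bo\ell^+_j,\qquad A_j-B_j\le3\omega_1\ell^+_j.
\end{equation}

\emph{Where the walk stops.} We have
\[ A_j-b\lambda_{j+1}\ge\ell_jg_r-2\bo\ell^+_j\ge-2\bo\lambda\ge-\lambda, \]
and likewise for $B_j$. So the lower boundary never stops the walk. Write $A,B,\ell,\ell^+$ for the values at $j=\sigma$, and let $g=\max\{g_r,g_s\}$. From $A,B\le1$ and \eqref{eq:path} we get $\ell^+(g-\bo)\le1+\lambda g\le3/2$. Since $\bo\le g/4$,
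\begin{equation}\label{eq:len}
\ell^+\le2/g.
\end{equation}
All counts are at most $T$, so $g\ge4\bo\ge20/\sqrt T$. Hence $\ell^+<T\le\lambda2^H=\ell^+_{HN}$, and $\sigma<HN$. The walk must therefore stop at the upper boundary, which gives
\begin{equation}\label{eq:top}
\max\{A,B\}>1-b\ell^+.
\end{equation}

\emph{The claims.} By \eqref{eq:path} and \eqref{eq:top}, $1<\ell+2\bo\ell^+\le\ell+\frac14(\ell+\frac12)$. Thus $\ell>\frac12\ge\lambda$ and $\ell^+\le2\ell$. It follows that $A\ge\ell(g_r-2\bo)\ge0$, and likewise $B\ge0$. Next, \eqref{eq:pre}--\eqref{eq:top} give
\[ 1-B\le(b+3\omega_1)\ell^+\le(2\eta+8\omega_1)/g_r. \]
Finally, $|g_sA-g_rB|\le(g_s+g_r)\bo\ell^+\le4\bo$ by \eqref{eq:path} and \eqref{eq:len}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
In an inactive round every group has reward $m_0$. In an active round, group $s$ has reward $m_0+\theta_sg_s$ unless it is reset. By Lemma~\ref{lem:bal}, the expectation of $m_0+\theta_sg_s$ given $\cD_t$ does not depend on $s$. Under (M) there are no resets, so taking expectations given $u_t$ proves exact fairness.

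Under (O), a reset changes the reward of a group by $|\theta_sg_s|\le1/2$. It requires some $\theta_s<0$, and hence a failure of $E_t$ or of the conclusion of Lemma~\ref{lem:acc}. The event $E_t$ is independent of $u_t$. Given $u_t$, a reset therefore has probability at most $2dTe^{-2\iota}+7kdHe^{-\iota}\le\delta$. Each group's expected reward moves by at most $\delta/2$, so the learner is $\delta$-fair.

With probability at least $1-2dTe^{-2\iota}-7kdHTe^{-\iota}\ge1-\delta$, no failure occurs in any round. Then there are no resets, and $|\theta_sg_s-\theta_rg_r|\le|g_sA^s-g_rB^s|\le4\bo$ in every active round. The discrepancy is at most $8\bo$, which is at most $\tau$ by (T2).
\end{proof}

\section{Regret Bound of E-UCB}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Sum of the widths.} In each cell, at most $J$ observations are kept while $n_w$ has a given value. By Lemma~\ref{lem:dec},
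\[ \E\sum_t\sum_w\frac{\beta_t(w)}{1\vee n_w}=\E\sum_{t\text{ kept}}\frac1{1\vee n_{w_t}}\le dJ(2+\log T), \]
where counts are taken at the start of each round. The tests, and the groups that attain $\omega_0$ and $\omega_1$, depend only on the past and on $u_t$. Given these, $s_t$ equals any specified group with probability at least $p$. Since $\omega(q)^2=25\iota v(q)$, we obtain
\[ \E\sum_{\text{inactive}}\omega_0^2\le\Gamma,\qquad\E\sum_{\text{active}}\omega_1^2\le\frac{\Gamma}{\lambda}=\frac{2\Gamma}\rho. \]
By (O), $\omega_1\le\omega_0/\sqrt\rho$. Hence also $\E\sum_{\text{inactive}}\bo^2\le4\Gamma/\rho$.

Each round has regret at most one, so the rounds in which $E_t$ fails contribute at most $\delta T\le1$. On $E_t$, the choice of $q_r$ and \eqref{eq:conf} give
\begin{equation}\label{eq:opt}
V^\cB_\mu(u_t)\le\max_{a\in\cB_{u_t,r}}m_\mu(u_t,r,a)\le\ip{q_r}{\hat\mu}+\omega_1\le m_0+g_r+2\omega_1.
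\end{equation}

\emph{Inactive rounds.} The expected number of rounds that fail (T1) is at most $\Gamma/\kappa+\Gamma/\eta$. The expected number that fail (T2) is at most $256\Gamma/(\rho\tau^2)$. If (T3) fails and $E_t$ holds, then \eqref{eq:conf} and \eqref{eq:opt} bound the regret by $\ip{q_r-q^0_r}{\hat\mu}+\bo\le6\bo$. By the Cauchy--Schwarz inequality, these rounds contribute at most $12\sqrt{\Gamma T/\rho}$.

\emph{Active rounds.} Suppose that $E_t$ holds. All gains are then positive, so a reset can only increase a reward. By Lemma~\ref{lem:bal},
\[ \E[R_t\mid\cD_t]\ge m_0+g_r\E[\theta_r\mid\cD_t]. \]
On the event of Lemma~\ref{lem:acc}, all $B^s$ lie in $[0,1]$, and hence
\[ g_r(1-\theta_r)\le\sum_{s\ne r}g_r(1-B^s)\le(k-1)(2\eta+8\omega_1). \]
The complement has conditional probability at most $\delta/T$, and on it $g_r(1-\theta_r)\le2$. With \eqref{eq:opt}, the conditional regret of the round is at most $8k\omega_1+2k\eta+2\delta/T$. By the Cauchy--Schwarz inequality, the active rounds contribute at most $8k\sqrt{2\Gamma T/\rho}+2k\eta T+1$.

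Since $\Gamma/\eta=\eta T=\sqrt{\Gamma T}$, the total is at most
\[ \bigl(13+(2+8\sqrt2)k\bigr)\sqrt{\Gamma T/\rho}+\Gamma/\kappa+256\Gamma/(\rho\tau^2)+2. \]
The theorem follows from $k\ge2$ and $\Gamma\ge2$.
\end{proof}

\section{Lower Bounds and the Three Rates}\label{app:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $M=d/4$ profiles, uniformly distributed users and $\cL=\mathbb R^d$. The cells are the triples $(u,z_1,z_2)$ with $z_1,z_2\in\{0,1\}$. In group $s$, arm $a\in\{0,1\}$ sets $z_s=a$, and the other bit is Bernoulli$(\rho)$. Playing arm $1$ with probability $\rho$ in both groups is safe and satisfies (M).

Let $h=\frac1{20}\min\{1,\sqrt{M/(\rho T)}\}$. For $\zeta\in\{-1,1\}^M$, let the rewards be Bernoulli with means $\frac12+hz_1+\zeta_uhz_2$. Fix a round and a profile $u$, and let $y_s$ be the probability of arm $1$ under $\bar\pi_{t,s}$. The rewards of the two groups are $\frac12+hy_1+\zeta_uh\rho$ and $\frac12+h\rho+\zeta_uhy_2$. Exact fairness thus reads
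\[ y_1-\rho=\zeta_u(y_2-\rho). \]
If $\zeta_u=-1$, this gives $y_2\le2\rho$. If $\zeta_u=1$, it gives $y_1=y_2$, and the regret at $u$ is $h(1-y_2)$.

Consider two sign vectors that differ only at $u$, and let $P^-$ and $P^+$ be their laws. Their means differ only in the cells with profile $u$ and $z_2=1$. Under $P^-$, each round visits these cells with probability at most $2\rho/M$. All means lie in $[\frac14,\frac34]$, so (F3) gives
\[ \mathrm{KL}(P^-\|P^+)\le\frac{2\rho T}M\cdot\frac{4h^2}{3/16}\le\frac18. \]
The total variation distance is at most $1/4$. The number $y_2$ is the expectation of a $[0,1]$-valued function of the history and the coins, so $y_2\le2\rho+\frac14\le\frac34$ under $P^+$.

Thus, in every round, a profile with $\zeta_u=1$ has regret at least $h/4$. The other profiles have nonnegative regret by exact fairness. Averaging over uniform $\zeta$ gives regret at least $Th/8\ge\frac1{320}\min\{T,\sqrt{dT/\rho}\}$.
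\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(a) This follows from Corollary~\ref{cor}.

(b) Choose $u$ and $\xi\in\cL$ with $\gamma=V_\xi(u)-V^\circ_\xi(u)>0$. By scaling, we may assume $\|\xi\|_\infty\le1/4$. Let $s$ attain the minimum in $V^\circ_\xi(u)$. Let every user have profile $u$ and a uniform group. Put
\[ h=\min\Bigl\{1,\sqrt{\log(1/\epsilon)/(2T)}\Bigr\},\qquad\mu=\mu_*+h\xi, \]
with $h=1$ if $\epsilon=0$. Let $y_t\in[0,1]$ be the mass that $\pi_{t,s}$ puts on unusable arms.

Under $P_\mu$, group $s$ has expected reward at most $\frac12+h(V^\circ_\xi(u)+\frac12\E_\mu y_t)$. Every other group has at most $\epsilon$ more. Since $V_\mu(u)=\frac12+hV_\xi(u)$, the regret of round $t$ is at least
\[ h\bigl(\gamma-\tfrac12\E_\mu y_t\bigr)-\epsilon. \]
Under $P_*$, the likelihood ratio of one reward in cell $w$ has conditional second moment $1+4(\mu_w-\frac12)^2\le1+h^2/4$. Hence $\E_*(dP_\mu/dP_*)^2\le e^{Th^2/4}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:rigid} give
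\[ \E_\mu y_t\le e^{Th^2/8}\sqrt{C\epsilon^{1/4}}\le\sqrt C\,\epsilon^{1/16}\le\sqrt C\,T^{-1/16}. \]
For large $T$ this is at most $\gamma$, and the regret is at least $Th\gamma/2-1$. Finally, $Th\ge f/\sqrt2$ and $f\ge\sqrt{T\log T}$, so this bound is $\Omega(f)$.

(c) The safe policy has regret at most $T$, which settles the case $\epsilon=0$. Let $\epsilon>0$. Overlap gives (O) for all arms, with some $\rho>0$. Run E-UCB with $\delta=\epsilon$ and $\tau=1$. It is $\epsilon$-fair by Theorem~\ref{thm:fair}. Since $\epsilon\le1/T$, we have $\Gamma=O(\log^2T\,\log(1/\epsilon))$. By Theorem~\ref{thm:reg} and the trivial bound $T$, the regret is
\[ O\bigl(\min\{T,\sqrt{\Gamma T}+\Gamma\}\bigr)=O\bigl(\min\{T,\sqrt{\Gamma T}\}\bigr)=O(f\log T). \]

(d) Take a safe policy that plays all usable arms. Since $\cL=\mathbb R^d$, it gives all groups the same law of $\W$. As overlap fails, there are a profile $u$ and a cell $w^*$ that every group can reach at $u$, but that no usable arm of any group produces at $u$. Let every user have profile $u$ and a uniform group. Let $\mu$ equal $1$ at $w^*$ and $\frac12$ elsewhere. Then $V_\mu(u)=\frac12+\gamma$ for some $\gamma>0$.

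The laws $P_\mu$ and $P_*$ agree up to and including the first choice of an unusable arm. By Lemma~\ref{lem:rigid}, this choice happens by round $t$ with probability at most $Ct\epsilon^{1/4}\le Ct/T$. The expected reward in round $t$ is therefore at most $\frac12+Ct/(2T)$. Every round $t\le T\min\{1,\gamma/C\}$ has regret at least $\gamma/2$. Every other round has regret at least $-\epsilon$, by $\epsilon$-fairness. The total is $\Omega(T)$.
\end{proof}

\end{document}
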